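# Monge matrices and unbalanced cuts: quasi-polynomial time for few clusters and small weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pferschy, Rudolf and Woeginger solved the max-cut problem for $k$ clusters of equal size when the edge weights form a symmetric Monge matrix. We remove the condition of equal sizes. For $n$ nodes and integer weights of absolute value at most $W$, we prove three results. (A) For arbitrary prescribed sizes, a maximum cut can be computed in $n^{O(k^6\log(nW))}$ time. This is $n^{O(\log n)}$ for fixed $k$ and polynomially bounded $W$. (B) If the matrix is nonnegative, there is a polynomial time approximation scheme, even when $k$ is part of the input. (C) Under the Exponential Time Hypothesis, time $n^{o(\log n/\log\log n)}$ does not suffice for an exact solution for any fixed $k\ge3$, even if $W$ is polynomially bounded and the sizes differ by at most two. Both algorithms rest on an exchange inequality that limits the cheap swaps in an optimum solution.

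*Keywords:* Monge matrix; Max-cut; Prescribed cluster sizes; Quasi-polynomial time; Approximation scheme

## 1. Introduction

When a restriction on the costs makes a hard optimization problem easy, the reason is often that one fixed solution is optimal for all admissible costs. Such a result may disappear after a small change of the constraints, and one would like to know how much help the cost structure then still gives. We study this question for cuts in Monge matrices.

An $n\times n$ matrix $C$ is a *Monge matrix* if

$$c_{ij}+c_{rs}\le c_{is}+c_{rj}\qquad\text{whenever } i<r \text{ and } j<s. \tag{1}$$

Throughout, $C$ is symmetric and has integer entries of absolute value at most $W\ge1$. We regard the entries as edge weights of a complete graph. The nodes are to be split into $k$ clusters of given sizes so that the total weight between different clusters is maximal. The following results are known (for Monge matrices in general, see [2]).

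- If all sizes are equal, the partition into consecutive intervals is optimal. This is Theorem 2.1 and Corollary 2.2 of Pferschy, Rudolf and Woeginger [10].
- Çela, Deineko and Woeginger [3] allow arbitrary sizes, but require in addition that the rows and columns of $C$ be nonincreasing. Consecutive intervals, ordered by size, are then optimal. (They use the equivalent formulation of minimizing with an anti-Monge matrix.)
- For two clusters and the distances $c_{ij}=|x_i-x_j|$ of points on a line, Karpinski, Lingas and Sledneu [7] give a polynomial dynamic program.

Problem 5.1 of [3] asks whether arbitrary sizes can be handled in polynomial time without monotonicity. No fixed solution can work here. If the sizes are pairwise different, then *every* feasible partition is the unique optimum for some Monge matrix: take $c_{ij}=-s_i-s_j$, where $s_i$ is the size of the cluster of node $i$.

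We show that the Monge property nevertheless has strong algorithmic consequences. Our three results are introduced below.

### 1.1. Cuts with prescribed sizes

We solve the problem for every symmetric Monge matrix and every choice of sizes in $n^{O(k^6\log(nW))}$ time. For fixed $k$ and polynomially bounded weights this is $n^{O(\log n)}$. Without the Monge property, the problem is NP-hard already for two clusters and weights $0$ and $1$ [5].

The algorithm keeps a list of possible clusters for each node, together with an estimate of an optimum solution, and uses each to improve the other. Linearizing around a guessed estimate goes back to Arora, Karger and Karpinski [1]. Fixing the clear cases and continuing with the doubtful ones is used by Karpinski and Schudy [8]. Those papers rely on the density of the instance. Here density is replaced by an exchange inequality.

### 1.2. Approximate cuts

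For nonnegative Monge matrices and $0<\varepsilon\le1/2$, we find a cut within a factor $1-\varepsilon$ of the optimum in time $n^{O(\kappa^6\log(1/\varepsilon))}(\log 2W)^{O(1)}$, where $\kappa=\min\{k,1/\varepsilon\}$. This is a polynomial time approximation scheme for arbitrary $k$ and arbitrary sizes. Approximation schemes for max-cut are known for dense instances [1] and for metric instances [4], but a Monge matrix need not be of either kind.

### 1.3. Almost balanced cuts

The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3-SAT with $\nu$ variables cannot be solved in $O(2^{c\nu})$ time (cf. [6]). Assuming ETH, we exclude running time $n^{o(\log n/\log\log n)}$ for every fixed $k\ge3$, polynomially bounded weights, and the sizes $p-1,p+1,p,\dots,p$. These sizes arise from the setting of [10] by moving a single node.

Under ETH, the question of [3] therefore has a negative answer even for three clusters and small weights, and in this range our exponent is optimal up to a factor $O(\log\log n)$.

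### 1.4. Organization of the paper

Section 2 proves two structural lemmas and derives the exact algorithm from them. Section 3 contains the approximation scheme, and Section 4 the lower bound. We write $[t]=\{1,\dots,t\}$, and logarithms are to base 2.

## 2. Cuts with prescribed sizes

In this section we give an exact algorithm for the following problem.

**Problem MCP (max-cut with prescribed sizes)**
Given a symmetric $n\times n$ Monge matrix $C$ and positive integers $p_1,\dots,p_k$ with sum $n$, where $k\ge2$, find a partition $S=(S_1,\dots,S_k)$ of $[n]$ with $|S_\ell|=p_\ell$ that maximizes $\mathrm{cut}(S)$, the sum of $c_{ij}$ over all pairs $i<j$ in different clusters.

We denote the optimum value by OPT. First we rewrite the objective by the standard decomposition of a Monge matrix (cf. [2, 12]). For $s,t\in[n-1]$ and for functions $u,v$ on $[n-1]$, put

$$w_{st}=c_{s,t+1}+c_{s+1,t}-c_{st}-c_{s+1,t+1},\qquad \langle u,v\rangle=\sum_{s,t}w_{st}u(s)v(t).$$

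By (1) we have $w_{st}\ge0$. Hence this symmetric bilinear form is monotone on nonnegative functions, and $|\langle u,v\rangle|\le\langle|u|,|v|\rangle$. It need not be positive semidefinite. Inequalities, maxima and minima of functions are meant pointwise.

Let $\sigma_i$ be the indicator function of $\{t:t\ge i\}$, let $\chi_{ij}=|\sigma_i-\sigma_j|$, and let $a_i=c_{nn}-2c_{in}$. Telescoping gives

$$-c_{ij}=\tfrac12(a_i+a_j)+\langle\sigma_i,\sigma_j\rangle. \tag{2}$$

Write $N_\ell(t)=|S_\ell\cap[t]|$ and $a(S_\ell)=\sum_{i\in S_\ell}a_i$. Then

$$F(S):=-\sum_\ell\sum_{i,j\in S_\ell}c_{ij}=\sum_\ell\bigl(|S_\ell|\,a(S_\ell)+\langle N_\ell,N_\ell\rangle\bigr). \tag{3}$$

Since $F(S)=2\,\mathrm{cut}(S)-\sum_{i,j}c_{ij}$, our task is to maximize $F$.

For the rest of this section, *fix an optimum solution* $S$, with counting functions $N_\ell$. Put $g_\ell(i)=p_\ell a_i+2\langle N_\ell,\sigma_i\rangle$. If a feasible partition $S'$ has counting functions $N_\ell+z_\ell$, then

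$$F(S')-F(S)=\sum_\ell\bigl(g_\ell(S'_\ell)-g_\ell(S_\ell)\bigr)+\sum_\ell\langle z_\ell,z_\ell\rangle. \tag{4}$$

For $\ell\ne m$, let $h_{\ell m}=g_\ell-g_m$. The *price* of swapping $i\in S_m$ with $j\in S_\ell$ is $h_{\ell m}(j)-h_{\ell m}(i)$.

**Observation 2.1.** *All prices are nonnegative. Hence there is a number $\theta_{\ell m}$ such that $h_{\ell m}\ge\theta_{\ell m}$ on $S_\ell$ and $h_{\ell m}\le\theta_{\ell m}$ on $S_m$.*

**Proof.** By (4), a swap changes $F$ by $2\langle\chi_{ij},\chi_{ij}\rangle$ minus its price. This change is at most zero. □

Suppose every node $i$ has a *list* $D_i\subseteq[k]$. The lists are *correct* if $\ell\in D_i$ whenever $i\in S_\ell$. For correct lists and $\ell\ne m$, define

$$V_{\ell m}=\{i\in S_\ell: m\in D_i\}.$$

Let $i_1<i_2<\cdots$ be the elements of $V_{m\ell}$, and let $j_1>j_2>\cdots$ be those of $V_{\ell m}$. The pairs $(i_\nu,j_\nu)$ with $i_\nu<j_\nu$ form a nested system $\mathcal M_{\ell m}$ of swaps. Denote its total price by $\pi_{\ell m}$, and let $u_{\ell m}$ be the sum of its functions $\chi_{i_\nu j_\nu}$. Thus

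$$u_{\ell m}(t)=\min\{|V_{m\ell}\cap[t]|,\ |V_{\ell m}\setminus[t]|\}. \tag{5}$$

Finally, put

$$P_\ell=\max_{m\ne\ell}u_{\ell m},\qquad Q_\ell=\max_{m\ne\ell}u_{m\ell}.$$

These functions measure how far $N_\ell$ can be raised and lowered by swaps with one other cluster that respect the lists. Our exchange inequality says that they are small if these swaps are cheap.

**Lemma 2.2.** *For correct lists,*
$$\sum_\ell\bigl(\langle P_\ell,P_\ell\rangle+\langle Q_\ell,Q_\ell\rangle\bigr)\le2\sum_{\ell\ne m}\pi_{\ell m}.$$

**Proof.** Fix $\ell$ and collect the swaps $(i,j)$ of all systems $\mathcal M_{\ell m}$, $m\ne\ell$. Two of them can share only their node $j\in S_\ell$. For each $j$, keep the swap with smallest $i$, and perform all kept swaps simultaneously.

The swaps of one system use different nodes $j$. Each of them is either kept or replaced by a swap with the same $j$ and a longer interval. Hence $z_\ell\ge u_{\ell m}$ for every $m$, that is, $z_\ell\ge P_\ell$. For $m\ne\ell$ we have $z_m\le0$, so $\langle z_m,z_m\rangle\ge0$. Now (4), the optimality of $S$ and Observation 2.1 give

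$$\langle P_\ell,P_\ell\rangle\le\langle z_\ell,z_\ell\rangle\le\sum_{m\ne\ell}\pi_{\ell m}.$$

Next use the systems $\mathcal M_{m\ell}$, and keep for each $i\in S_\ell$ the swap with largest $j$. Then $-z_\ell\ge Q_\ell$ and $z_m\ge0$ for $m\neq\ell$. As before, $\langle Q_\ell,Q_\ell\rangle\le\sum_{m\ne\ell}\pi_{m\ell}$. Summing over $\ell$ completes the proof. □

The second structural property is that $N_\ell$ has a short approximate description in terms of the lists. We fix the parameters

$$\eta=\frac1{512k},\qquad \rho=\frac{\eta}{2k},\qquad L=4k^2\rho^{-1}\lceil\log n\rceil=O(k^4\log n).$$

For a tournament $\tau$ on $[k]$, let $G^\tau_\ell(t)$ count the nodes $i\le t$ for which $\ell$ belongs to $D_i$ and beats all other members of $D_i$.

**Lemma 2.3.** *For correct lists, $[n-1]$ can be partitioned into at most $L$ intervals with the following property. For each interval $J$ there is a tournament $\tau$ such that, for all $\ell$ and all $t,t'\in J$,*

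(i) *$P_\ell(t')\le2P_\ell(t)$ and $Q_\ell(t')\le2Q_\ell(t)$;*

(ii) *$|(N_\ell-G_\ell^\tau)(t)-(N_\ell-G_\ell^\tau)(t')|\le\rho k\min\{P_\ell(t),Q_\ell(t)\}$.*

**Proof.** For each set $V=V_{\ell m}=\{v_1<\dots<v_r\}$, select the ranks $\nu$ and $r+1-\nu$ for all $\nu\le r$ of the form $\lceil(1+\rho)^e\rceil$, $e=0,1,\dots$. Mark the nodes of these ranks. As $1+\rho\ge2^\rho$, each set contributes at most $2(1+\rho^{-1}\log n)$ marks. Cutting $[n-1]$ immediately before every marked node therefore gives at most $L$ intervals.

Let $J$ be one of them. The set $J^\circ=J\setminus\{\min J\}$ contains no marked node. We claim that each of the sets $V$ satisfies

$$|V\cap J^\circ|\le\rho\min\{|V\cap[t]|,\ |V\setminus[t]|\}\qquad(t\in J). \tag{6}$$

Assume that the left side is positive. Since the ranks $1$ and $r$ are selected, there are consecutive selected ranks $\alpha<\beta$ with $v_\alpha\le\min J$ and $v_\beta>\max J$. The least $e$ with $(1+\rho)^e>\alpha$ satisfies $\alpha<\lceil(1+\rho)^e\rceil<(1+\rho)\alpha+1$. Hence $\beta-\alpha-1\le\rho\alpha$, and symmetrically $\beta-\alpha-1\le\rho(r+1-\beta)$. Moreover $|V\cap J^\circ|\le\beta-\alpha-1$, $|V\cap[t]|\ge\alpha$ and $|V\setminus[t]|\ge r+1-\beta$. This proves (6).

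By (6), each count in (5) varies by a factor of at most two on $J$. This gives (i).

Let $\ell$ beat $m$ if $|V_{m\ell}\cap J^\circ|<|V_{\ell m}\cap J^\circ|$, and break ties arbitrarily. If $\ell$ beats $m$, call the nodes of $V_{m\ell}\cap J^\circ$ *exceptional* for $\{\ell,m\}$. Applying (6) to both sets shows that there are at most $\rho\min\{u_{\ell m}(t),u_{m\ell}(t)\}$ such nodes.

The left side of (ii) is at most the number of nodes $i\in J^\circ$ counted by exactly one of $N_\ell$ and $G_\ell^\tau$. If such a node lies in $S_\ell$, then some $m\in D_i$ beats $\ell$. If it lies in $S_m$ with $m\ne\ell$, then $\ell\in D_i$ and $\ell$ beats $m$. In both cases it is exceptional for $\{\ell,m\}$. Summing over $m$ gives (ii). □

We now turn to the algorithm. A *state* consists of lists $D_i$ and, for each $\ell$, three functions $\tilde N_\ell$, $X_\ell\ge0$ and $Y_\ell\ge0$. Its *error bounds* and its *potential* are

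$$E_\ell=\eta\min\{X_\ell,Y_\ell\},\qquad \Phi=\sum_\ell\bigl(\langle X_\ell,X_\ell\rangle+\langle Y_\ell,Y_\ell\rangle\bigr).$$

The state is *valid* if its lists are correct and, for all $\ell$,

$$P_\ell\le X_\ell,\qquad Q_\ell\le Y_\ell,\qquad|\tilde N_\ell-N_\ell|\le E_\ell.$$

The algorithm does not know $S$ and never tests validity. To *guess* a quantity means to branch over all its possible values. We first use the estimates to shorten the lists.

**Lemma 2.4.** *From a state one can compute $n^{O(k^2)}$ systems of lists $D'_i\subseteq D_i$. If the state is valid, one of these systems is correct and its functions $P'_\ell,Q'_\ell$ satisfy*
$$\sum_\ell\bigl(\langle P'_\ell,P'_\ell\rangle+\langle Q'_\ell,Q'_\ell\rangle\bigr)\le\Phi/32.$$

**Proof.** We make the following deletions for every ordered pair $\ell\ne m$. Guess a node $v$ that lies in all the nested intervals $[i_\nu,j_\nu]$ of the system $\mathcal M_{\ell m}$ of the old lists. Write $h=h_{\ell m}$ and $\theta=\theta_{\ell m}$, and compute

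$$\tilde h(i)=(p_\ell-p_m)a_i+2\langle\tilde N_\ell-\tilde N_m,\sigma_i\rangle,\qquad \delta(i)=2\langle E_\ell+E_m,\chi_{iv}\rangle.$$

For $\tilde\theta=\theta-h(v)+\tilde h(v)$, validity gives

$$\bigl|(h(i)-\theta)-(\tilde h(i)-\tilde\theta)\bigr|\le\delta(i). \tag{7}$$

Guess the position of $\tilde\theta$ relative to the $2n$ numbers $\tilde h(i)\pm\delta(i)$. Delete $m$ from $D_i$ if $\tilde h(i)-\delta(i)>\tilde\theta$, and delete $\ell$ if $\tilde h(i)+\delta(i)<\tilde\theta$. There are $O(n^2)$ choices per pair. For the right choices the lists remain correct, by (7) and Observation 2.1. Furthermore, a node that keeps both $\ell$ and $m$ satisfies $|h(i)-\theta|\le2\delta(i)$.

After all deletions, let $(i'_\nu,j'_\nu)$ be a swap of the new system $\mathcal M'_{\ell m}$. The sets $V_{\ell m}$ and $V_{m\ell}$ have only shrunk, so $i_\nu\le i'_\nu<j'_\nu\le j_\nu$. The node $v$ also lies in $[i_\nu,j_\nu]$. Hence the price of this swap is at most

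$$2\delta(i'_\nu)+2\delta(j'_\nu)\le8\langle E_\ell+E_m,\chi_{i_\nu j_\nu}\rangle.$$

Sum over $\nu$ and use $u_{\ell m}\le X_\ell$ and $u_{\ell m}\le Y_m$. This yields

$$\pi'_{\ell m}\le8\langle E_\ell+E_m,u_{\ell m}\rangle\le8\eta\bigl(\langle X_\ell,X_\ell\rangle+\langle Y_m,Y_m\rangle\bigr).$$

By Lemma 2.2, the sum in the statement is at most $16k\eta\Phi=\Phi/32$. □

Next we use the shorter lists to improve the estimates. Guessing the intervals of Lemma 2.3 would cost an extra factor $\log n$ in the exponent. We avoid this by using a partition that can be computed from the state.

**Lemma 2.5.** *From a state one can compute $n^{O(k^6)}$ successor states. If the state is valid and has potential $\Phi$, then some successor is valid and has potential at most $\Phi/2$.*

**Proof.** Guess the new lists of Lemma 2.4. The functions $G_\ell^\tau$ and Lemma 2.3 will refer to these lists. Give $t\in[n-1]$ the weight

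$$\mu(t)=\sum_\ell\sum_sw_{st}\bigl(X_\ell(s)X_\ell(t)+Y_\ell(s)Y_\ell(t)\bigr).$$

The total weight is $\Phi$. Divide $[n-1]$ into *cells* from left to right, taking each time the longest interval of weight at most $\Phi/(16L)$, or a single point if there is no such interval. Two consecutive cells together weigh more than $\Phi/(16L)$, so there are at most $32L$ cells.

Call a cell *good* if it lies in one interval of Lemma 2.3, and *bad* otherwise. There are fewer than $L$ bad cells, and none is a single point. Their total weight is therefore at most $\Phi/16$.

Guess which cells are bad, and leave the three functions unchanged there. On a good cell $J$, guess the tournament $\tau$ of Lemma 2.3 and proceed as follows for each $\ell$.

*The bounds.* Let $x=\min_JX_\ell$. Since $P'_\ell\le P_\ell\le X_\ell$, Lemma 2.3(i) gives $\max_JP'_\ell\le2x$. Guess the least $b\in\{0,x/8,2x/8,\dots,2x\}$ with $b\ge\max_JP'_\ell$, and put

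$$X'_\ell=\min\{X_\ell,\max\{b,X_\ell/8\}\}\quad\text{on }J.$$

On $J$ we have $b\le\max_JP'_\ell+x/8\le2P'_\ell+X_\ell/8$, and so

$$\max\{P'_\ell,X_\ell/8\}\le X'_\ell\le\min\{X_\ell,\ 2P'_\ell+X_\ell/8\}. \tag{8}$$

Define $Y'_\ell$ in the same way from $Y_\ell$ and $Q'_\ell$.

*The estimate.* Let $t^*$ minimize $E_\ell$ on $J$. Guess an integer $e$ with $|e|\le8$ such that $\xi=\tilde N_\ell(t^*)+eE_\ell(t^*)/8$ is within $E_\ell(t^*)/16$ of $N_\ell(t^*)$. Put

$$\tilde N'_\ell(t)=\xi+G^\tau_\ell(t)-G^\tau_\ell(t^*)\qquad(t\in J).$$

By Lemma 2.3(ii) and the left inequality of (8),

$$|\tilde N'_\ell-N_\ell|\le\frac{E_\ell}{16}+\frac\eta2\min\{P'_\ell,Q'_\ell\}\le\eta\min\{X'_\ell,Y'_\ell\}\quad\text{on }J.$$

Thus the new state is valid. There are $2^{O(k^2)}$ choices per cell, and hence $n^{O(k^2)}2^{O(k^2L)}=n^{O(k^6)}$ successors.

It remains to bound the potential. Put $U=\min\{X'_\ell,2P'_\ell\}$ and $Z=X'_\ell-U\ge0$. By (8), $Z\le X_\ell/8$ on good cells, and $Z\le X_\ell$ on bad cells. Also

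$$\langle X'_\ell,X'_\ell\rangle=\langle U,U\rangle+\langle Z,U+X'_\ell\rangle\le4\langle P'_\ell,P'_\ell\rangle+2\langle Z,X_\ell\rangle.$$

Add the corresponding inequality for $Y'_\ell$ and sum over $\ell$. Lemma 2.4 and the bound on the weight of the bad cells give

$$\Phi'\le4\cdot\frac\Phi{32}+2\left(\frac\Phi8+\frac\Phi{16}\right)=\frac\Phi2.\qquad\square$$

**Lemma 2.6.** *From a valid state one can compute in polynomial time a feasible partition $S'$ with $F(S')\ge F(S)-\eta^2\Phi$.*

**Proof.** Consider the feasible partitions $S'$ whose counting functions satisfy $|N'_\ell-\tilde N_\ell|\le E_\ell$ for all $\ell$. The optimum $S$ is one of them. Among them, maximize

$$\Lambda(S')=F(S')-\sum_\ell\langle N'_\ell-\tilde N_\ell,N'_\ell-\tilde N_\ell\rangle.$$

Up to a constant, $\Lambda$ is the sum of the profits $p_\ell a_i+2\langle\tilde N_\ell,\sigma_i\rangle$ over all $\ell$ and $i\in S'_\ell$.

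This is a minimum cost flow problem. Node $i$ supplies one unit and has an arc with the above profit to a node $(\ell,i)$, for each $\ell$. The arc from $(\ell,t)$ to $(\ell,t+1)$ carries $N'_\ell(t)$ and has the bounds $\tilde N_\ell(t)\pm E_\ell(t)$, rounded inwards to integers. Node $(\ell,n)$ has demand $p_\ell$.

On all partitions considered, $|F-\Lambda|\le\sum_\ell\langle E_\ell,E_\ell\rangle\le\eta^2\Phi/2$. An optimal integral flow therefore gives the required partition. □

To start the algorithm, put

$$r=\min\{n-\max_\ell p_\ell,\lfloor n/2\rfloor\},\qquad T(t)=\min\{t,n-t,r\}.$$

Let $A$ consist of the first $r$ nodes and $B$ of the last $r$ nodes, and write $c(A,B)=\sum_{i\in A,j\in B}c_{ij}$. Then $T=\sum_{i\in A}\sigma_i-\sum_{i\in B}\sigma_i$, and (2) gives

$$\langle T,T\rangle=2c(A,B)-c(A,A)-c(B,B). \tag{9}$$

**Proposition 2.7.** *For every integer $R\ge1$, a feasible partition with cut value at least $\mathrm{OPT}-2^{-R}k\langle T,T\rangle$ can be computed in $n^{O(k^6R)}(\log2W)^{O(1)}$ time.*

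**Proof.** Start with $D_i=[k]$, $\tilde N_\ell(t)=\max\{0,t-n+p_\ell\}$ and $X_\ell=Y_\ell=T/\eta$. This state is valid, because

$$0\le N_\ell(t)-\tilde N_\ell(t)\le\min\{t,n-t,p_\ell,n-p_\ell\}\le T(t)$$

and $u_{\ell m}(t)\le\min\{t,n-t,p_\ell,p_m\}\le T(t)$. Its potential satisfies $\eta^2\Phi=2k\langle T,T\rangle$.

Generate the tree of successors to depth $R$. At every leaf, solve the flow problem of Lemma 2.6 if it is feasible, and return the best partition found. By Lemmas 2.5 and 2.6, the loss in $F$ is at most $2^{-R}\cdot2k\langle T,T\rangle$. The loss in the cut value is half of this.

The tree has $n^{O(k^6R)}$ states. The numbers in a state have denominators dividing $8^R$ and absolute value $O(n(k+R))$. So the work per state is polynomial in $n$, $R$ and $\log 2W$. □

By (9), $\langle T,T\rangle\le n^2W$. For $R=\lfloor\log(kn^2W)\rfloor+1$ the loss is less than one, and hence zero. We have proved our main theorem.

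**Theorem 2.8.** *For a symmetric Monge matrix with integer entries of absolute value at most $W$ and for arbitrary sizes $p_1,\dots,p_k$, problem MCP can be solved deterministically in $n^{O(k^6\log(nW))}$ time.*

**Remark 2.9.** (1) The same bound holds if the sizes are only restricted to given ranges, or not restricted at all, since there are at most $(n+1)^k$ size vectors to try.

(2) The running time is quasi-polynomial as long as $k$ and $\log W$ are bounded by powers of $\log n$.

## 3. Approximate cuts

In this section all entries of $C$, including the diagonal, are nonnegative. We show that a depth independent of $n$ and $W$ then suffices for a good approximation.

**Lemma 3.1.** *If $C$ is nonnegative, then $\langle T,T\rangle\le4\,\mathrm{OPT}$.*

**Proof.** Leave out one largest cluster. The remaining sizes are each at most $r$ and have sum at least $r$. Hence some of them have a sum $x$ with $r/2\le x\le r$: take one size of at least $r/2$ if there is one, and otherwise add sizes until $r/2$ is reached.

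Fill these clusters with the $x$ nodes $i\in A$ for which $c(\{i\},B)$ is largest, and complete the partition arbitrarily. All edges from these nodes to $B$ are cut, so $\mathrm{OPT}\ge c(A,B)/2$. By (9), $\langle T,T\rangle\le2c(A,B)$. □

**Theorem 3.2.** *Let $C$ be a nonnegative symmetric Monge matrix, let $0<\varepsilon\le1/2$, and put $\kappa=\min\{k,1/\varepsilon\}$. For arbitrary $k$ and arbitrary sizes, a solution of MCP of value at least $(1-\varepsilon)\mathrm{OPT}$ can be computed in $n^{O(\kappa^6\log(1/\varepsilon))}(\log2W)^{O(1)}$ time.*

**Proof.** Let $K=\lceil2/\varepsilon\rceil$. If $k\le K$, apply Proposition 2.7 with $R=\lceil\log(8K/\varepsilon)\rceil=O(\log(1/\varepsilon))$. By Lemma 3.1, this gives a cut of value at least $(1-\varepsilon/2)\mathrm{OPT}$.

Now let $k>K$. Put each cluster of an optimum solution independently and uniformly into one of $K$ groups. A cut edge joins different groups with probability $1-1/K$. So for some grouping, the cut between the groups has value at least $(1-\varepsilon/2)\mathrm{OPT}$.

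There are at most $(n+1)^K$ vectors of group sizes. By dynamic programming over $p_1,\dots,p_k$, find all vectors that arise from a grouping, and one grouping for each. For every such vector, apply the first case to its nonzero entries (a single nonzero entry needs no computation). Then split the resulting parts arbitrarily according to the stored grouping. Splitting does not decrease the cut. The best outcome has value at least $(1-\varepsilon/2)^2\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$. □

## 4. Almost balanced cuts

In this section we show that, under ETH, the logarithms in the exponents of Theorems 2.8 and 3.2 are nearly necessary. Apart from $C$, $F$ and the counting functions, the notation is independent of Section 2. We pass through an auxiliary problem.

**Problem QT (quadratic maximization with tables)**
Given integers $h,M,B\ge1$, integers $\beta_{ab}$, and tables $\varphi_a:\{0,\dots,M\}\to\mathbb Z$, where all coefficients and table entries have absolute value at most $B$, maximize
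$$q(x)=\sum_{a<b}\beta_{ab}x_ax_b+\sum_a\varphi_a(x_a)\qquad\text{over }x\in\{0,\dots,M\}^h.$$

The coefficients $\beta_{ab}$ may have either sign, whereas the coefficients $w_{st}$ in (3) are nonnegative. We obtain both signs by representing each variable as a closed polygon in the plane of vectors in $\mathbb R^3$ with coordinate sum zero. The polygon has sides $m_jr_j$ and corners $R_j=\sum_{i\le j}m_ir_i$.

| $j$ | $r_j$ | $m_j$ | $R_j$ |
|---|---|---|---|
| 1 | $(1,-1,0)$ | 1 | $(1,-1,0)$ |
| 2 | $(1,0,-1)$ | 2 | $(3,-1,-2)$ |
| 3 | $(0,1,-1)$ | 5 | $(3,4,-7)$ |
| 4 | $(-1,1,0)$ | 4 | $(-1,8,-7)$ |
| 5 | $(0,-1,1)$ | 8 | $(-1,0,1)$ |
| 6 | $(1,0,-1)$ | 1 | $(0,0,0)$ |

No two of the vectors $r_j$ are orthogonal, and

$$r_2\cdot R_1=r_3\cdot R_2=r_4\cdot R_3=r_5\cdot R_1=r_6\cdot R_1=1. \tag{10}$$

Furthermore, $R_1$ and $R_3$ are linearly independent and $4R_1+R_3+7R_5=0$. Hence every rational vector in the plane is a nonnegative rational combination of the corners.

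Put $m=(m_1,\dots,m_6)$. For $y\in\mathbb R^6$, put $\delta_s=\delta_s(y)=\sum_{j\le s}y_jr_j$.

**Lemma 4.1.** *There are rational numbers $\omega_{st}>0$ and $\gamma_j\ge0$ such that the form*
$$K(y)=\sum_{1\le s<t\le6}\omega_{st}\,\delta_s\cdot\delta_t-\sum_j\gamma_jy_j^2$$
*is negative semidefinite and vanishes exactly on the line $\mathbb Rm$.*

**Proof.** First, every quadratic form in $y_1,\dots,y_j$ is a linear combination of the products $\delta_s\cdot\delta_t$ with $s<t\le j$ and of the squares of the variables. This follows by induction on $j$. Indeed, since $r_s\cdot r_j\ne0$, the linear forms $\delta_s\cdot r_j$ with $s<j$ span all linear forms in $y_1,\dots,y_{j-1}$. In the identity

$$y_j\,(\delta_s\cdot r_j)=\delta_s\cdot\delta_j-\delta_s\cdot\delta_{j-1}, \tag{11}$$

the last term involves only the earlier variables.

We now construct negative semidefinite forms $K_j(y_1,\dots,y_j)$ that vanish exactly on the multiples of $(m_1,\dots,m_j)$ and have such a representation with a positive coefficient for every product. Take $K_1=0$. For $j\ge2$, (10) allows us to choose positive rationals $\alpha_s$, $s<j$, such that the linear form $\zeta=\sum_{s<j}\alpha_s\,\delta_s\cdot r_j$ satisfies $\zeta(m)=m_j$. By (11),

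$$-(y_j-\zeta)^2=2\sum_{s<j}\alpha_s\,\delta_s\cdot\delta_j-y_j^2+(\text{a form in }y_1,\dots,y_{j-1}).$$

So $K_j=\lambda K_{j-1}-(y_j-\zeta)^2$ has the required properties for a large integer $\lambda$.

Let $K=K_6$. At the $j$th unit vector all products $\delta_s\cdot\delta_t$ are nonnegative and $K\le0$. Thus $\gamma_j\ge0$. □

We place $h$ copies of the polygon one after another. For $y=(y^1,\dots,y^h)\in(\mathbb R^6)^h$, put

$$Z_a=\sum_{b<a}\delta_6(y^b),\qquad \Delta_{a,s}=Z_a+\delta_s(y^a).$$

Thus $Z_1=0$, and $Z_a=\Delta_{a-1,6}$ for $a>1$. Let $\mathcal B$ be the set of integer points with $0\le y^a_j\le m_jM$. A function on $\mathcal B$ is *admissible* if it is a nonnegative integer combination of products $\Delta_{a,s}\cdot\Delta_{b,t}$, plus a sum of integer-valued concave functions of single coordinates.

We shall repeatedly *give $f$ priority over $f'$*, for integer-valued functions $f$ and $f'$. This means forming $\lambda f+f'$ with an integer $\lambda>2\max|f'|$. The maximizers of this sum are the points that maximize $f'$ among the maximizers of $f$.

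**Lemma 4.2.** *For an instance of QT, one can construct in polynomial time an admissible function $H$ whose maximizers on $\mathcal B$ are exactly the points $(x_1m,\dots,x_hm)$ for which $x$ maximizes $q$. Its coefficients and the values of its concave terms are bounded by $(2^hMB)^{O(1)}$.*

**Proof.** Choose rationals $\tau_t\ge0$ such that the linear map

$$\Theta=\sum_{s<t}\omega_{st}(\delta_s+\delta_t)+\sum_t\tau_t\delta_t$$

vanishes at $m$. This is possible since $\delta_t(m)=R_t$ and the corners generate the plane as a cone. Scale $\omega,\gamma,\tau$ by a common factor to make them integers. The function

$$K^a=\sum_{s<t}\omega_{st}\,\Delta_{a,s}\cdot\Delta_{a,t}+\sum_t\tau_t\,Z_a\cdot\Delta_{a,t}-\sum_j\gamma_j(y^a_j)^2$$

is admissible. Expanding it gives

$$K^a=K(y^a)+Z_a\cdot\Theta(y^a)+c_0|Z_a|^2,$$

where $c_0,c_1,\dots$ denote positive absolute constants.

Let $d_a$ be the Euclidean distance of $y^a$ from $\mathbb Rm$. By Lemma 4.1, $K(y^a)\le-2c_1d_a^2$. Both $\Theta$ and $\delta_6$ vanish at $m$, so $|\Theta(y^a)|\le c_2d_a$ and $|Z_a|\le c_2\sum_{b<a}d_b$. The inequality of arithmetic and geometric means, followed by Cauchy–Schwarz, yields

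$$K^a\le-c_1d_a^2+c_3\Bigl(\sum_{b<a}d_b\Bigr)^2\le-c_1d_a^2+c_3\sum_{b<a}2^{a-b}d_b^2.$$

Fix an integer constant $\Gamma>2$ with $c_3\sum_{e\ge1}(2/\Gamma)^e\le c_1/2$. Then

$$\Pi:=\sum_a\Gamma^{h-a}K^a\le-\frac{c_1}2\sum_a\Gamma^{h-a}d_a^2.$$

If all $d_a$ vanish, then all $Z_a$ vanish and $\Pi=0$. Since $m_1=1$, the maximizers of $\Pi$ on $\mathcal B$ are therefore exactly the points with $y^a=x_am$ and $x\in\{0,\dots,M\}^h$. The coefficients of $\Pi$ are $2^{O(h)}$.

At these points $\Delta_{a,s}=x_aR_s$, and so

$$\Delta_{a,1}\cdot\Delta_{b,1}=2x_ax_b,\qquad \Delta_{a,1}\cdot\Delta_{b,5}=-x_ax_b,$$

$$2\varphi_a(x_a)=2B\,\Delta_{a,1}\cdot\Delta_{a,1}+2\bigl(\varphi_a(y_1^a)-2B(y_1^a)^2\bigr).$$

The last bracket is concave, because the second differences of $\varphi_a$ are at most $4B$. Hence $2q$ agrees at these points with an admissible function. Giving $\Pi$ priority over that function yields $H$. □

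**Lemma 4.3.** *Fix $k\ge3$. For an instance of QT, let $p=21hM+3$ and $n=kp$. One can construct in polynomial time a symmetric $n\times n$ Monge matrix with integer entries of absolute value $(2^hnB)^{O(1)}$ and the following property. Every maximum cut into at most $k$ clusters has the sizes $p-1,p+1,p,\dots,p$, and a maximizer of $q$ can be read off from it.*

**Proof.** Call a function $f$ of partitions *representable* if $2f$ is the function $F$ of (3) for some symmetric integer Monge matrix. Nonnegative integer combinations of representable functions are representable. With $N(t)=(N_1(t),\dots,N_k(t))$, the functions

$$N(s)\cdot N(t)\quad(s,t\in[n]),\qquad\quad\sum_\ell|S_\ell|\,\alpha(S_\ell)\quad(\alpha\in\mathbb Z^n) \tag{12}$$

are representable. For the first, use the matrix $-(vv'^{\,T}+v'v^T)$, where $v,v'$ are the incidence vectors of $[s],[t]$. For the second, use $(-\alpha_i-\alpha_j)$. In particular, $-N(s)\cdot N(n)$ is representable. We treat $k=3$ first.

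*Step 1: forcing the sizes.* Let $f_1=-\sum_\ell|S_\ell|\,\alpha(S_\ell)$, where $\alpha_1=\alpha_n=2$, $\alpha_{n-1}=-1$, and $\alpha_i=1$ otherwise. Number the clusters, which may be empty, so that their sizes are $p+d_1\le p+d_2\le p+d_3$. Then

$$-f_1\ge3p^2+\sum_\ell d_\ell^2+2d_1-2d_3=3p^2-2+(d_1+1)^2+d_2^2+(d_3-1)^2.$$

Hence $f_1$ is maximal exactly when the sizes are $p-1,p,p+1$, the nodes $1$ and $n$ lie in $S_1$, and node $n-1$ lies in $S_3$. We call these partitions *standard*.

*Step 2: linear terms.* On standard partitions,

$$N(s)\cdot N(1)=N_1(s),\qquad N(s)\cdot N(n-1)-N(s)\cdot N(n)=-N_1(s),$$

$$\pm N(s)\cdot N(n)=\pm\bigl(ps-N_1(s)+N_3(s)\bigr).$$

All left sides are representable, and $N_1(s)+N_2(s)+N_3(s)=s$. Therefore each $\pm N_\ell(s)$ agrees on standard partitions with a representable function, up to an additive constant. The indicator of $i\in S_\ell$ is $N_\ell(i)-N_\ell(i-1)$, so the same holds for every integer linear function of these indicators.

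*Step 3: the variables.* Starting at node 2, lay out consecutive blocks $(a,j)$ in lexicographic order, where block $(a,j)$ has $m_jM$ nodes. This uses $21hM=p-3$ nodes. Write $r_j=e_\ell-e_{\ell'}$ with unit vectors $e_\ell,e_{\ell'}$. A node of block $(a,j)$ *complies* if it lies in $S_\ell\cup S_{\ell'}$.

By Step 2, there is a representable $f_2$ that, up to a constant, counts the complying nodes of a standard partition. Every assignment of the $p-3$ block nodes extends to a standard partition. So $f_2$ is maximal among standard partitions exactly when all block nodes comply.

For such a partition, let $y^a_j$ be the number of nodes of block $(a,j)$ in $S_\ell$. Every $y\in\mathcal B$ occurs. If $t$ is the last node of block $(a,s)$, then $N(t)-\Delta_{a,s}$ is a fixed integer vector. Each product $\Delta_{a,s}\cdot\Delta_{b,s'}$ is thus a product from (12), plus an integer linear function and a constant.

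For a concave term $\psi(y^a_j)$, give the $\nu$th node of the block the bonus $\psi(\nu)-\psi(\nu-1)$ for lying in $S_\ell$. The total bonus is at most $\psi(y^a_j)-\psi(0)$, with equality if the first $y^a_j$ nodes are chosen.

In this way Lemma 4.2 gives a representable $f_3$ whose maximum over the complying standard partitions with given $y$ is $H(y)$ plus a fixed constant. Give $f_2$ priority over $f_3$, and $f_1$ priority over the result. This settles $k=3$.

*Step 4: more clusters.* For $k>3$, regard the first $3p$ nodes as group 0, and append groups $1,\dots,k-3$ of $p$ nodes each. Extend the matrix by repeating its last row and column, which preserves (1). Let $g(i)$ be the group of node $i$. The matrix $(|g(i)-g(j)|)$ is Monge, so

$$f_0=-n^2\sum_\ell\sum_{i,j\in S_\ell}|g(i)-g(j)|+\sum_\ell|S_\ell|\,\bigl|S_\ell\setminus[3p]\bigr|$$

is representable. It is negative if some cluster meets two groups. Otherwise it is at most $(k-3)p^2$, with equality exactly when every new group is a single cluster. In that case at most three clusters remain for group 0, and the new groups contribute a constant to the extended objective. We give $f_0$ priority over this objective.

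Priorities are used a bounded number of times, each with a factor $(2^hnB)^{O(1)}$. This proves the bound on the entries. □

It remains to encode a hard problem with few variables. We use Marx's idea of embedding a large sparse graph into a small one [9], together with Valiant's routing through random destinations [13]. Under ETH, 3-colorability of graphs with $\nu$ vertices and maximum degree four cannot be decided in $2^{o(\nu)}$ time. This is a standard consequence of the sparsification lemma [6] and the linear-size reductions in [5].

**Lemma 4.4.** *From a graph with $\nu$ vertices and maximum degree four, one can construct in $2^{o(\nu)}$ time an instance of QT whose optimum value is zero if and only if the graph is 3-colorable. The instance satisfies $\log M=\Theta(\sqrt{\nu\log\nu})$, $h=O(\log M)$ and $B=M^{O(1)}$.*

**Proof.** Choose $d$ with $2^d=\Theta(\sqrt{\nu\log\nu})$. Call two different words in $\{0,1\}^d$ *adjacent* if one arises from the other by deleting the first bit and appending a bit. There are at most $2^{d+1}$ adjacent pairs. For words $z,z'$, the $d+1$ windows of length $d$ in their concatenation form a walk from $z$ to $z'$, possibly with repetitions.

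Give every vertex a *home* word, using no word more than $\lceil\nu/2^d\rceil$ times. For each edge $e$, choose a word $z_e$ and take the walks from the homes of its two endpoints to $z_e$. The *load* of a word is the number of edges that have a walk through it.

Suppose the words $z_e$ are independent and uniform. The window at shift $j$ can equal a given word for only $2^j$ homes, and it then does so with probability $2^{-j}$. Each expected load is therefore at most $\lambda=4(d+1)\lceil\nu/2^d\rceil$. By independence, the expectation of $\sum_z2^{\mathrm{load}(z)}$ is at most $2^d\exp(\lambda)$. Its conditional expectations are sums of explicit products. Fixing the words $z_e$ one at a time (cf. [11]), we find in polynomial time a choice with all loads at most $d+2\lambda=O(\sqrt{\nu\log\nu})$.

Let $U_z$ be the set of vertices that have one of their own walks passing through $z$. Its size is at most twice the load of $z$. For each non-isolated vertex $v$, the words $z$ with $v\in U_z$ form a connected set. Both endpoints of $e$ lie in $U_{z_e}$. Consequently, the graph is 3-colorable if and only if the subgraphs induced by the sets $U_z$ have proper 3-colorings that agree for adjacent words.

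Let $b=3^s$, where $s=\max\{2^d,\max_z|U_z|\}$, and let $M=b^2$. For each $z$, encode the colorings of $U_z$ by distinct integers in $[0,b)$. Introduce a variable $x_z$ for every word, and call its value *legal* if it encodes a proper coloring. For every adjacent pair, taken in one fixed order, introduce a variable $x_{zz'}$. Its value is legal if it equals $\alpha+b\alpha'$ for codes $\alpha,\alpha'$ of colorings of $U_z,U_{z'}$ that agree on $U_z\cap U_{z'}$. Put

$$q(x)=-\sum_{zz'}(x_{zz'}-x_z-bx_{z'})^2-(\text{number of variables with an illegal value}).$$

After moving the squares of single variables into the tables, this is an instance of QT with $h\le3\cdot2^d$ and $B=M^{O(1)}$. Its maximum is zero exactly when agreeing proper colorings exist. The construction takes $M^{O(1)}=2^{o(\nu)}$ time. □

Apply Lemma 4.3 to this instance. We obtain $n=M^{\Theta(1)}$ and $W=n^{O(1)}$, and hence

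$$\frac{(\log n)^2}{\log\log n}=\Theta(\nu).$$

An algorithm with running time $n^{o(\log n/\log\log n)}$ would thus decide 3-colorability in $2^{o(\nu)}$ time. This gives our last theorem.

**Theorem 4.5.** *Assume ETH and fix $k\ge3$. There is a constant $c$ such that MCP cannot be solved in $n^{o(\log n/\log\log n)}$ time, even if $W\le n^c$ and the sizes are $p-1,p+1,p,\dots,p$. The same holds for the maximum cut into at most $k$ clusters of unrestricted sizes.*

**Remark 4.6.** (1) Adding $W$ to all entries makes the matrix nonnegative and does not change the optimum solutions of MCP. On the instances above, a $(1-\varepsilon)$-approximation with $\varepsilon=n^{-c-3}$ is then exact. Under ETH and for fixed $k\ge3$, the factor $\log(1/\varepsilon)$ in Theorem 3.2 therefore cannot be replaced by $o(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. In particular, ETH excludes a fully polynomial time approximation scheme.

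(2) For $M=1$, problem QT contains the ordinary max-cut problem, and Lemma 4.3 produces entries of polynomial bit length. So the dependence on $W$ cannot be removed from the exponent in Theorem 2.8, even for $k=3$, unless all problems in NP can be solved in quasi-polynomial time.
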